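# The Complexity of Brown–Resnick Likelihoods

Claude

*Autonomous unpublished manuscript*

## Abstract

A max-stable process is specified by its cumulative distribution function (CDF), and its probability density function (PDF) at $n$ sites is a sum over all partitions of the sites. We ask whether this full likelihood can be evaluated efficiently for a standard model of spatial extremes, the Brown–Resnick process on $\mathbb R^d$ with variogram $|s|^\alpha$, $0<\alpha<2$. We show that for the original process ($d=\alpha=1$) the sum reduces to $n$ nonnegative permanents, which gives a polynomial-time approximation scheme. We then show that for $d=1$ and $\alpha<1$ the log-likelihood can be approximated within $O(n\log n)$. Finally, we show that in all other cases, including every $\alpha$ in the plane, it is NP-hard to approximate the log-likelihood within any fixed power of $n$.

## 1 Introduction

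Estimating the joint risk of extreme events at many locations is a central task in environmental statistics. Max-stable processes are the limits of rescaled pointwise maxima, and the Brown–Resnick process is among the most widely used (Brown and Resnick, 1977; Kabluchko et al., 2009). Its CDF has a simple form. Likelihood inference needs the PDF, however, and differentiating the CDF at $n$ sites produces one term for every partition of the sites.

Much work has gone into this obstacle. Composite likelihoods replace the PDF by low-dimensional marginals (Padoan et al., 2010). Direct evaluation on a powerful computer reaches about 11 sites (Castruccio et al., 2016). A Gibbs sampler on partitions (Dombry et al., 2013) has been used for full-likelihood inference (Huser et al., 2019), but without a polynomial bound on its running time. The closest hardness observation is due to Wang and Stoev (2011), who relate conditioning in max-linear models to set cover. There the input includes an arbitrary discrete spectral measure. For a fixed Brown–Resnick process, where only the sites and observations vary, we know of no earlier efficient algorithm or hardness result.

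Our question is motivated by the work of Broadrick et al. (2024) on converting between CDFs and PDFs in probabilistic circuits. They observe that the multilinear CDF polynomial of binary variables is their generating function, that order-preserving encodings reduce ordered variables to binary ones, and that decomposable products can be integrated and differentiated factor by factor. We use the first observation to rederive the classical formula for the likelihood as a sum over partitions, and we study that sum in three cases.

We begin with the Brownian variogram on the line. Here the weight of each block of a partition decomposes into factors for consecutive sites. The likelihood becomes a weighted count of bipartite matchings, and so can be approximated to any relative error.

Next we consider rougher variograms on the line. In this case, the block weights are log-supermodular. We can then estimate the largest term of the sum, and hence the log-likelihood within $O(n\log n)$.

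Finally, we consider all remaining cases, which include the planar models used in practice. We prove that even very coarse approximation is NP-hard, although the CDF is easy to approximate. Sampling the latent partition is hard as well. Together these results determine exactly which pairs $(d,\alpha)$ allow a polynomial additive approximation of the log-likelihood, assuming $\mathrm{NP}\ne\mathrm{RP}$.

## 2 Background on max-stable processes

Fix $d\ge1$ and a rational $\alpha\in(0,2)$. All constants and polynomials may depend on them. Let $W$ be the centered Gaussian field on $\mathbb R^d$ with $W(0)=0$ and $\operatorname{Var}(W(s)-W(t))=|s-t|^\alpha$.

**Definition 1.** Let $(U_i)$ be a Poisson process with intensity $e^{-u}du$, and let $W_i$ be independent copies of $W$. The *Brown–Resnick process* is
$$X(s)=\max_i\{U_i+W_i(s)-|s|^\alpha/2\}.$$

Take distinct sites $S=\{s_1,\dots,s_n\}$, which we identify with $[n]$, and put $\Gamma_{jk}=|s_j-s_k|^\alpha$. The CDF of $X$ on $S$ is
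$$F(x)=e^{-V(x)},\qquad V(x)=\int_{y\not\le x}\lambda(y)\,dy,$$
where
$$\lambda(y)=e^{-y_1}\varphi_\Sigma\big((y_j-y_1+\Gamma_{1j}/2)_{j\ge2}\big).\tag{1}$$
Here $\varphi_\Sigma$ is the centered Gaussian density with covariance $\Sigma_{jk}=(\Gamma_{1j}+\Gamma_{1k}-\Gamma_{jk})/2$ (Engelke et al., 2015). The margins are standard Gumbel, so $V(x)\le\sum_je^{-x_j}$. We write $f$ for the PDF.

**Definition 2.** Sites are *$M$-bounded* if they have norm at most $M$ and pairwise distances at least $1/M$. An instance $(S,x)$ with rational entries is *$M$-bounded* if, in addition, $-\log M\le x_j\le M$ for all $j$.

Polynomial time means polynomial in $M$ and the input length. Our algorithms and our hardness result both use this model.

We will describe the quadratic part of (1) by its dual. A *charge* is a finitely supported function $\rho:\mathbb R^d\to\mathbb R$. We write $\rho(y)=\sum_s\rho(s)y(s)$, and we call $\rho$ *neutral* if its total mass is zero. Define
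$$G\rho(t)=-\tfrac12\sum_s\rho(s)|t-s|^\alpha,\qquad\langle\rho,\sigma\rangle=\sigma(G\rho).$$
On neutral charges, $\langle\rho,\rho\rangle=\operatorname{Var}\rho(W)$ is positive definite (Lemma 1 below). The *energy* of $y\in\mathbb R^S$ is
$$Q_S(y)=\max_{\rho\text{ neutral on }S}\Big\{\rho(y)-\tfrac12\langle\rho,\rho\rangle\Big\}=:\tfrac12y^\top\Theta y.\tag{2}$$
It equals $\frac12u^\top\Sigma^{-1}u$ for $u=(y_j-y_1)_{j\ge2}$, so it vanishes only on constants. The maximizer is $\rho=\Theta y$, the unique neutral charge on $S$ for which $y-G\rho$ is constant on $S$. For $I\subseteq S$, the energy $Q_I$ is obtained by minimizing $Q_S$ over the coordinates outside $I$. In particular, $Q_I\le Q_S$.

## 3 Probability Density Functions

Write $z^B=\prod_{j\in B}z_j$. We rederive the classical formula for the PDF from the following identity.

**Fact 1** (Broadrick et al., 2024). *For a random vector $Z\in\{0,1\}^n$, the multilinear polynomial that agrees with its CDF on $\{0,1\}^n$ is $\sum_B\mathbb P[Z=\mathbf 1_B]\,z^B$.*

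Fix $x$ and $\delta>0$. Condition on $X\le x$, and encode $X(s_j)$ by the order-preserving bit $Z_j=\mathbf 1[X(s_j)>x_j-\delta]$. For nonempty $B$, let $w_B$ be the integral of $\lambda$ over the box
$$D_B=\{y\le x:\ y_j>x_j-\delta\text{ exactly when }j\in B\}.$$
As $\delta\to0$ we have $w_B=\delta^{|B|}(\omega_B+o(1))$, where
$$\omega_B(x)=\int_{y_B=x_B,\ y\le x}\lambda(y)\,dy_{B^c}.$$
For $z\in\{0,1\}^n$, the CDF of $Z$ is
$$\frac{F(x-\delta(\mathbf 1-z))}{F(x)}=\prod_{B\ne\emptyset}e^{-w_B(1-z^B)}=\prod_{B\ne\emptyset}\big(e^{-w_B}+(1-e^{-w_B})z^B\big).$$
Expand the product and reduce by $z_j^2=z_j$. By Fact 1, $\mathbb P[Z=\mathbf 1]$ is the coefficient of $z^{[n]}$, which is a sum over families of sets covering $[n]$. Families with an overlap contribute $O(\delta^{n+1})$. Dividing by $\delta^n$ recovers the classical formula
$$f(x)=F(x)\sum_{\pi}\prod_{B\in\pi}\omega_B(x),\tag{3}$$
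where $\pi$ ranges over the partitions of $[n]$. After normalization, the terms of (3) give the law of the *latent partition* given $X=x$. This partition groups together the sites whose maxima come from the same index $i$ (Dombry et al., 2013).

Since $\lambda(y+t\mathbf 1)=e^{-t}\lambda(y)$, both $\omega_B$ and $V$ scale by $e^{-t}$ under a shift by $t\mathbf 1$. Differentiating the identity for $V$ gives
$$\omega_B(x+t\mathbf 1)=e^{-t}\omega_B(x),\qquad V=\sum_j\omega_{\{j\}}.\tag{4}$$

A single weight is easy to approximate, and its size is governed by the constrained energy
$$E_x(B)=\min\{Q_S(y):\ y\le x,\ y_B=x_B\}.$$
All lemmas are proved in Appendix A.

**Lemma 1.** *There is a polynomial $p=p(n,M)$ such that the following hold for $M$-bounded sites.*

(a) *Every neutral charge on $S$ satisfies $|\rho|^2/p\le\langle\rho,\rho\rangle\le p|\rho|^2$.*

(b) *For every $x\in\mathbb R^n$ and nonempty $B$, we have $|\log\omega_B(x)+E_x(B)|\le p\,(1+\|x\|_\infty)$.*

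(c) *On $M$-bounded instances, $\omega_B(x)$ can be approximated within a factor $1\pm\varepsilon$ in randomized time that is polynomial, also in $1/\varepsilon$.*

On such instances $V\le nM$. So by (4), $\log F$ can be approximated within any additive $\varepsilon$, for all $d$ and $\alpha$. The difficulty lies entirely in the sum in (3).

## 4 Brownian Variograms on the Line

We first take $d=\alpha=1$, with $s_1<\dots<s_n$. Define an $n\times n$ matrix by
$$R_{ij}=\frac{\omega_{\{i,j\}}}{\omega_{\{i\}}\omega_{\{j\}}}\quad(i<j),\qquad R_{ij}=0\quad(i\ge j).$$
Let $R^{(k)}$ be the $(n+k)\times(n+k)$ matrix $\begin{pmatrix}R&J\\J^\top&0\end{pmatrix}$, where $J$ is the $n\times k$ all-ones matrix.

**Proposition 1.** *For $d=\alpha=1$,*
$$f(x)=F(x)\prod_{j=1}^n\omega_{\{j\}}\ \sum_{k=1}^n\frac{\operatorname{per}R^{(k)}}{(k!)^2}.$$

For example, with three sites the last sum is $1+R_{12}+R_{13}+R_{23}+R_{12}R_{23}$, with one term for each of the five partitions.

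*Proof.* Brownian increments are independent, so (1) has the form
$$\lambda(y)=e^{-y_1}\prod_{j<n}\psi_j(y_{j+1}-y_j).$$
Let $B=\{i_1<\dots<i_r\}$. Fixing $y_B=x_B$ splits this product into factors on disjoint sets of variables, one for each gap of $B$. The product is decomposable, so we may integrate each factor separately:
$$\omega_B=a_{i_1}\,q_{i_1i_2}\cdots q_{i_{r-1}i_r}\,b_{i_r}.$$
Here $a_i$, $q_{ij}$ and $b_i$ are the positive integrals over the coordinates before $i$, between $i$ and $j$, and after $i$. They do not depend on the rest of $B$. In particular $\omega_{\{i\}}=a_ib_i$ and $R_{ij}=q_{ij}/(b_ia_j)$, and therefore
$$\omega_B=\prod_{i\in B}\omega_{\{i\}}\prod_{l<r}R_{i_li_{l+1}}.$$

Map a partition to the set of pairs $(i,j)$ that are consecutive within a block. This is the classical bijection between partitions with $k$ blocks and matchings of size $n-k$ in the bipartite graph $\{(i,j):i<j\}$ (Stanley, 2012, Chapter 2). Each such matching extends to a perfect matching of $R^{(k)}$ in $(k!)^2$ ways, by assigning its unmatched rows and columns to the new columns and rows. Every nonzero term of the permanent arises in this way. Now apply (3). ∎

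Reductions to matchings are familiar in multi-target tracking (Oh et al., 2009). Here the reduction lets us use the following theorem.

**Fact 2** (Jerrum et al., 2004). *The permanent of a nonnegative rational matrix can be approximated within a factor $1\pm\varepsilon$ in randomized time polynomial in its bit length and $1/\varepsilon$.*

**Corollary 1.** *For $d=\alpha=1$, one can approximate $\log f(x)$ within additive error $\varepsilon$, and sample the latent partition within total variation distance $\varepsilon$, in randomized time that is polynomial, also in $1/\varepsilon$.*

*Proof.* By Lemma 1(c), approximate the $O(n^2)$ weights with $|B|\le2$ to relative error $\varepsilon/(CnM)$, for a large constant $C$. This determines $V$, and the logarithm of every term, within $\varepsilon/10$. By Lemma 1(b), the matrix entries have polynomial bit length, so Fact 2 applies.

To sample, choose $k$ with probability proportional to its estimated term in Proposition 1. Then match the rows of $R^{(k)}$ one at a time, estimating the conditional probabilities by applying Fact 2 to minors. ∎

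## 5 Rough Variograms on the Line

We now take $d=1$ and $\alpha<1$. The weights no longer decompose, but a sign condition survives.

**Lemma 2.** *If $d=1$ and $\alpha\le1$, then all off-diagonal entries of $\Theta$ are nonpositive.*

This property of fractional Brownian motion is known from the work of Eisenbaum (2003), and Röttger et al. (2023) study the same condition in extreme-value models. We include a short proof.

By Lemma 2, the mixed partial derivatives of $\log\lambda$ are nonnegative, so $\lambda(y)\lambda(y')\le\lambda(y\vee y')\lambda(y\wedge y')$. For a measure $\Lambda$ with such a density, the four functions theorem gives $\Lambda(D)\Lambda(D')\le\Lambda(D\vee D')\Lambda(D\wedge D')$ for boxes $D,D'$ (Karlin and Rinott, 1980).

Our encoding preserves order, so $D_B\vee D_{B'}=D_{B\cup B'}$ and $D_B\wedge D_{B'}=D_{B\cap B'}$. Letting $\delta\to0$, we find that $g(B)=-\log\omega_B$ satisfies
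$$g(B)+g(B')\ge g(B\cup B')+g(B\cap B')\qquad\text{whenever }B\cap B'\ne\emptyset.\tag{5}$$

**Proposition 2.** *For $d=1$ and $\alpha<1$, one can approximate $\log f(x)$ within $n\log n+2$ in randomized polynomial time.*

*Proof.* We run the greedy algorithm for the Dilworth truncation (Schrijver, 2003, Chapter 48) with approximate values. Write $b(B)=\sum_{i\in B}b_i$. For $j=1,\dots,n$, let
$$m_j=\min_{j\in B\subseteq[j]}\{g(B)-b(B\setminus\{j\})\},$$
and compute some $b_j\in[m_j-1/n,\ m_j]$.

This takes polynomial time. By (5), the function being minimized is submodular in $B\setminus\{j\}$. Lemma 1 gives $|g|\le P$ for a polynomial $P$, and hence $-nP-1\le b_j\le P$. So projected subgradient descent on the Lovász extension finds $m_j$ to inverse-polynomial accuracy in polynomially many steps (Bach, 2013). Each subgradient consists of differences of function values. An error $\eta$ in the values supplied by Lemma 1(c) therefore adds only $O(n\eta)$ to the final error.

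The slack $g(B)-b(B)$ is nonnegative for every nonempty $B$, as we see by taking $j=\max B$. Also, each $j$ lies in a set of slack at most $1/n$. By (5), merging two intersecting sets does not increase the total slack. Merging these $n$ sets until they are disjoint yields a partition of total slack at most $1$. Hence
$$b([n])\le\min_\pi\sum_{B\in\pi}g(B)\le b([n])+1.$$
There are at most $n^n$ partitions, so $-b([n])$ is within $n\log n+1$ of the logarithm of the sum in (3). Finally, we approximate $V$ within $1$. ∎

## 6 The Plane and All Remaining Cases

Lastly we assume that $d\ge2$ or $\alpha>1$. In these cases no guarantee like Proposition 2 is possible.

**Proposition 3.** *Let $d\ge2$ or $\alpha>1$. For every constant $C$, it is NP-hard to approximate $\log f(x)$ within $n^C$ on $M$-bounded instances with $M=n^{O(1)}$. Moreover, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples the latent partition within total variation distance $1/2$.*

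We reduce from numerical three-dimensional matching, with the target sum subtracted from one list.

**Fact 3** (Garey and Johnson, 1979, SP16). *Given three lists of $K$ integers, each of magnitude at most a fixed polynomial in $K$, it is NP-hard to decide whether they can be split into $K$ triples that each contain one entry from every list and have sum zero.*

At observations of the form $x=Lh+\mu L^2\mathbf 1$ with $L$ large, the sum in (3) is dominated by the partitions that minimize
$$\operatorname{cost}(\pi)=\sum_{B\in\pi}\big(\mu+E_h(B)\big).$$
The model is fixed, so we cannot choose the quadratic form in this cost freely. We have to produce it by placing sites, and two fixed configurations are enough.

**Lemma 3.** *If $d\ge2$ or $\alpha>1$, then the following exist.*

(a) *A finite set $A\subset\mathbb Q^d$ in the closed unit ball, with $0\in A$, and a charge $\nu$ on $A$. The charge annihilates affine functions, is negative on $A\setminus\{0\}$, and satisfies $G\nu>0$ on $A$.*

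(b) *A finite set $Y=\{q_1,\dots,q_r\}\subset\mathbb Q^d$ whose energy matrix satisfies $\Theta_{12}\Theta_{13}\Theta_{23}>0$.*

We use $Y$ to prove hardness when the constraints $y\le h$ are ignored. Given sites $t_1,\dots,t_N$ and values $c_1,\dots,c_N$, let $Q_I(c)$ be the energy of $c$ on the sites $\{t_i:i\in I\}$. Define the *free cost* of a partition of $[N]$ to be $\sum_I(\mu+Q_I(c))$, summed over its blocks. Minimizing it is a multidimensional assignment problem of the kind that arises in data association (Poore, 1994).

**Lemma 4.** *From an instance of Fact 3 one can compute in polynomial time $N=rK$ rational sites, rational values $c_i$, and a positive integer $\mu$. The sites are $M_0$-bounded and $|c_i|,\mu\le M_0$, where $M_0=\operatorname{poly}(K)$. There is also a real number $T_0$, computable to inverse-polynomial accuracy, such that:*

(a) *if the instance has a solution, some partition has free cost at most $T_0+1/20$;*

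(b) *a solution can be read off from any partition of free cost less than $T_0+9/20$.*

We then use $A$ to make the constraints harmless. Each site is replaced by a tiny copy of $A$ carrying a tall, narrow peak. A minimum-energy function that reaches a peak falls back to about $c_i$ away from it, and so passes below all the other copies. Precisely, put
$$A_i=t_i+\delta A,\qquad S_I=\bigcup_{i\in I}A_i,\qquad S=S_{[N]},$$
$$h(t_i+\delta a)=c_i+H\,G\nu(a),\qquad E_0=\tfrac12H^2\delta^{-\alpha}\langle\nu,\nu\rangle.$$

**Lemma 5.** *Suppose the $t_i$ are $M_0$-bounded and $|c_i|\le M_0$. One can compute positive integers $H$ and $1/\delta$, of magnitude $\operatorname{poly}(N,M_0)$, such that $h\ge0$ and, for every nonempty $I\subseteq[N]$:*

(a) *$E_h(B)\ge|I|E_0+Q_I(c)-\frac1{20N}$ for every $B\supseteq\{t_i:i\in I\}$;*

(b) *$E_h(S_I)\le|I|E_0+Q_I(c)+\frac1{20N}$.*

*Proof of Proposition 3.* Apply Lemmas 4 and 5, and put $T=T_0+NE_0$ and $n=|S|$.

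If the instance has a solution, replace each block $I$ of the partition in Lemma 4(a) by $S_I$. This gives a partition of $S$ with cost at most $T+0.1$.

Conversely, take a partition of $S$ with cost less than $T+0.4$, and restrict it to the centers $t_i$. Blocks without a center have nonnegative cost. So by Lemma 5(a), the restriction has free cost less than $T_0+9/20$, and it yields a solution.

For an integer $L\ge1$, compute an integer vector $x=\mu L^2\mathbf 1+Lh+v$ with $\|v\|_\infty\le1$. Since $\sqrt{Q_S}$ is a seminorm, translating feasible points by $v$ shows that
$$\Big|\sqrt{E_{Lh+v}(B)}-L\sqrt{E_h(B)}\Big|\le\sqrt{Q_S(v)}.$$
Both $Q_S(v)$ and $E_h(B)\le Q_S(h)$ are polynomially bounded. By (4) and Lemma 1(b), there is a polynomial $P(n)\ge n+n\log n$, independent of $L$, such that every partition satisfies
$$\Big|\log\prod_{B\in\pi}\omega_B(x)+L^2\operatorname{cost}(\pi)\Big|\le LP.\tag{6}$$
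As $x\ge0$, we have $V(x)\le n$. Thus (3) gives
$$\Big|\log f(x)+L^2\min_\pi\operatorname{cost}(\pi)\Big|\le2LP.$$

Take $L=\lceil40P+20n^C\rceil$, so that $2LP$ and $n^C$ are each at most $L^2/20$. The resulting instance is $n^{O(1)}$-bounded. An estimate of $\log f(x)$ within $n^C$ is at least $-L^2(T+0.2)$ if a solution exists, and at most $-L^2(T+0.3)$ otherwise. This proves the first claim.

For the second claim, suppose a solution exists. By (6), the latent partition has cost at least $T+0.4$ with probability at most $n^ne^{2LP-0.3L^2}<0.1$. A sampler within total variation distance $1/2$ would therefore produce a verifiable solution with probability at least $0.4$. ∎

Combining the three cases gives a complete classification at polynomial accuracy.

**Corollary 2.** *Assume $\mathrm{NP}\ne\mathrm{RP}$. The Brown–Resnick log-likelihood can be approximated within $n^{O(1)}$ in randomized polynomial time if and only if $d=1$ and $\alpha\le1$.*

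## 7 Conclusion

We asked whether the easily approximated CDF of a Brown–Resnick process can be turned into its PDF. We found an approximation scheme for the Brownian variogram on the line and a coarse approximation for rougher variograms. In every other case, including the whole power family $0<\alpha<2$ in the plane, even coarse approximation is NP-hard.

Our hardness result concerns the worst case: its instances have tightly clustered sites and very large observations. We leave open the complexity for data drawn from the model itself, and whether Proposition 2 can be improved to an approximation scheme.

## A Proofs

We first prove the estimates on single weights.

*Proof of Lemma 1.* Throughout, $p$ denotes a polynomial in $n$ and $M$ that may grow from line to line.

(a) The upper bound is immediate. For the lower bound, use $r^\alpha=c_\alpha\int_0^\infty(1-e^{-ur^2})u^{-1-\alpha/2}du$, where $c_\alpha>0$. For neutral $\rho$ this gives
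$$\langle\rho,\rho\rangle=\frac{c_\alpha}2\int_0^\infty\rho^\top K_u\rho\;u^{-1-\alpha/2}\,du,\qquad(K_u)_{jk}=e^{-u|s_j-s_k|^2}.$$
Each $K_u$ is positive semidefinite. For $u\ge M^2\log(2n)$, its off-diagonal row sums are at most $1/2$, so $\rho^\top K_u\rho\ge|\rho|^2/2$. Integrating over this range proves the bound.

(b) By (a), $\Sigma$ and $\Sigma^{-1}$ have norm at most $p$. Write $Q=Q_S$. Then
$$-\log\lambda(y)=Q(y)+\ell\cdot y+\kappa,\qquad|\ell|,|\kappa|\le p.$$
Moreover $Q(v)\le p|v|^2$ for all $v$, and $Q(v)\ge|v|^2/p$ whenever $v$ has a zero coordinate.

Let $y^*$ attain $E_x(B)$, and take $j\in B$. Then $|y^*-x_j\mathbf 1|^2\le p\,Q(y^*)\le p\,Q(x)$, so $|y^*|\le p\|x\|_\infty$.

For a lower bound on $\omega_B$, integrate over the feasible unit cube $y^*-[0,1]^{B^c}$. On this cube, $-\log\lambda\le E_x(B)+p(1+\|x\|_\infty)$.

For an upper bound, note that optimality on a convex set gives $Q(y^*+v)\ge Q(y^*)+Q(v)$ for every feasible $y^*+v$. Since $v_j=0$,
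$$\lambda(y^*+v)\le\exp\big(-E_x(B)+p(1+\|x\|_\infty)+p|v|-|v|^2/p\big).\tag{7}$$
Integrating over $v$ completes the proof of (b).

(c) By (7) and the lower bound, restricting each free coordinate to $[x_j-R,x_j]$ loses at most an $\varepsilon/2$ fraction of the integral, for some $R=\operatorname{poly}(n,M,\log(1/\varepsilon))$. On this box, $\log\lambda$ is concave and has a polynomial Lipschitz constant. The integral of such a function over a box can be approximated within $1\pm\varepsilon/2$ in randomized time polynomial in the dimension, the side length, the Lipschitz constant and $1/\varepsilon$ (Applegate and Kannan, 1991). Taking medians makes the failure probability exponentially small. ∎

We next prove the two geometric lemmas.

*Proof of Lemma 2.* We first claim that every finite set of at least two reals carries a probability measure $e$ for which $u(t)=\sum_be(b)|t-b|^\alpha$ is a positive constant on the set.

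To see this, let $e$ maximize $\sum_{a,b}e(a)e(b)|a-b|^\alpha$, with maximum $\kappa>0$. Optimality gives $u\le\kappa$ on the set, with equality on the support of $e$. Since $\alpha\le1$, the function $u$ is concave between consecutive support points. It also increases as $t$ moves away from their convex hull. So $u\ge\kappa$ everywhere, which proves the claim.

Now translate any chosen site to $0$, and let $S'$ be the set of other sites. Following the Kelvin transform, apply the claim to $\{0\}\cup\{1/a:a\in S'\}$, and put $\beta(a)=e(1/a)|a|^{-\alpha}/\kappa$. The equation $u(0)=\kappa$ says that $\beta$ is a probability measure. For $t\in S'$, multiplying $u(1/t)=\kappa$ by $|t|^\alpha/\kappa$ gives
$$\sum_a\beta(a)|t-a|^\alpha+e(0)/\kappa=|t|^\alpha.$$
Thus the neutral charge $\rho=\mathbf 1_{\{0\}}-\beta$ has $G\rho$ constant on $S'$. The value $G\rho(0)$ exceeds that constant by $\langle\rho,\rho\rangle>0$. Since $\Theta(G\rho|_S)=\rho$ and $\Theta\mathbf 1=0$, we get $\Theta_{a0}=-\beta(a)/\langle\rho,\rho\rangle\le0$. ∎

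*Proof of Lemma 3.* (a) Let $\Omega=-\Omega$ be a finite set of rational unit vectors. Put $A=\Omega\cup\{0\}$, and let $\nu$ be a unit mass at $0$ minus the uniform probability measure on $\Omega$. By symmetry, $\nu$ annihilates affine functions. We have $G\nu(0)=1/2$ and
$$G\nu(a)=\frac12\Big(\frac1{|\Omega|}\sum_{b\in\Omega}|a-b|^\alpha-1\Big)\qquad(a\in\Omega).$$
So we need each of these averages to exceed $1$.

If $\alpha>1$, two antipodal points give the average $2^{\alpha-1}>1$. If $d\ge2$, Jensen's inequality gives
$$\frac1{2\pi}\int_0^{2\pi}|1-e^{i\theta}|^\alpha d\theta>\exp\Big(\frac\alpha{2\pi}\int_0^{2\pi}\log|1-e^{i\theta}|\,d\theta\Big)=1.$$
Rational points are dense on the unit circle. A large, symmetric, nearly equally spaced set of them therefore works.

(b) Since $\nu$ annihilates affine functions, $G\nu(t)=O(|t|^{\alpha-2})\to0$ as $|t|\to\infty$. Choose a rational $q$ with $G\nu(q)<\min_AG\nu$. On $A\cup\{q\}$ we have $\Theta\,G\nu=\nu$, and row $q$ of this equation reads
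$$\sum_{a\in A}\Theta_{qa}\big(G\nu(a)-G\nu(q)\big)=0.$$
All the differences are positive, and $\sum_a\Theta_{qa}=-\Theta_{qq}<0$. Hence some $\Theta_{qa}$ is positive.

Let $Y$ be a minimal subset of $A\cup\{q\}$ whose own energy matrix $\Theta$ has a positive off-diagonal entry, say $\Theta_{12}>0$. A two-point set has no such entry, so $Y$ has a third point. Removing that point replaces $\Theta$ by a Schur complement. By minimality, $\Theta_{12}-\Theta_{13}\Theta_{23}/\Theta_{33}\le0$. As $\Theta_{33}>0$, it follows that $\Theta_{13}\Theta_{23}>0$. ∎

We now give the two steps of the reduction.

*Proof of Lemma 4.* Take $Y$ and $\Theta$ from Lemma 3(b), and set
$$u_1=\sqrt{\Theta_{12}\Theta_{13}/\Theta_{23}},\qquad u_2=\Theta_{12}/u_1,\qquad u_3=\Theta_{13}/u_1.$$
Then $u_lu_{l'}=\Theta_{ll'}$ for distinct $l,l'\le3$.

Let $a_{lk}$ be entry $k$ of list $l$. Index the $N=rK$ sites by pairs $(l,k)\in[r]\times[K]$, and call the sites with the same $l$ a *group*. Put $c^\circ_{lk}=a_{lk}/u_l$ for $l\le3$, and $c^\circ_{lk}=0$ for $l>3$. A *transversal* is a set $I=\{(l,k_l):l\in[r]\}$. For every transversal,
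$$Q_Y(c^\circ_I)=\tfrac12(a_{1k_1}+a_{2k_2}+a_{3k_3})^2+\sum_{l\le3}\beta_l\,a_{lk_l}^2,\qquad\beta_l=\tfrac12\big(\Theta_{ll}/u_l^2-1\big).\tag{8}$$
Let $D=\sum_{l\le3}\sum_k\beta_la_{lk}^2$. Choose a polynomially bounded integer $\mu\ge|D|+1$, and put $T_0=K\mu+D$.

For small rationals $\kappa,\eta>0$, place site $(l,k)$ at $q_l+(k\eta,0,\dots,0)$. Let $c_{lk}$ be a multiple of $\kappa/(2K)$ within $\kappa$ of $c^\circ_{lk}$, chosen so that the values in each group are distinct.

The energy matrix of $r$ sites depends smoothly on their positions near $Y$, and $r$ is fixed. So for inverse-polynomial $\kappa$ and all sufficiently small inverse-polynomial $\eta$, every transversal satisfies
$$|Q_I(c)-Q_Y(c_I^\circ)|\le\frac1{20K}.\tag{9}$$
Two sites $i,j$ in the same group have
$$Q_{\{i,j\}}(c)=\frac{(c_i-c_j)^2}{2|t_i-t_j|^\alpha}\ge\frac{\kappa^2}{8K^2(K\eta)^\alpha}.$$
We decrease $\eta$, keeping it inverse-polynomial, until this is at least $T_0+1$.

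A partition that puts two sites of one group in the same block now has free cost at least $T_0+1$, by monotonicity of the energy. So does a partition with more than $K$ blocks, since $(K+1)\mu\ge T_0+1$. Every other partition consists of $K$ transversals. By (8) and (9), its free cost is within $1/20$ of $T_0$ plus half the sum of its squared triple sums. That last term is $0$ for a solution and at least $1/2$ otherwise. ∎

*Proof of Lemma 5.* We solve the interpolation problem on $S_I$ without inequality constraints, and then check that its solution is also optimal with them.

*Choice of $H$.* Let $m^*$ be the neutral charge on $\{t_i:i\in I\}$ that attains $Q_I(c)$. By Lemma 1(a), there is $R_0=\operatorname{poly}(N,M_0)$ with
$$M_0+\|m^*\|_1(2M_0)^\alpha\le R_0\qquad\text{for every }I.$$
Choose a polynomially bounded integer $H$ with $H\min_AG\nu\ge R_0+M_0+1$. Then $h\ge R_0+1$ everywhere. Below, $O(\cdot)$ hides factors polynomial in $N$ and $M_0$, uniformly in $I$ and $\delta$.

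*Interactions between copies.* For a charge $\sigma$ on $A$, let $\sigma^i$ be its copy on $A_i$. By scaling, $\langle\sigma^i,\tau^i\rangle=\delta^\alpha\langle\sigma,\tau\rangle$.

Say that $\sigma$ has *order* $k$ if it annihilates polynomials of degree less than $k$. Thus every charge has order $0$, neutral charges have order $1$, and $\nu$ has order $2$. For fixed charges of orders $k,k'\le2$, and for $\delta\le1/(4M_0)$,
$$\langle\sigma^i,\tau^j\rangle=O(\delta^{k+k'})\qquad(i\ne j).\tag{10}$$
Indeed, expand $|t_i-t_j+\delta(a-b)|^\alpha$ in $a$ and $b$. Each monomial of total degree less than $k+k'$ is annihilated by one of the two charges, and the derivatives in the remainder are polynomially bounded. If both charges have total mass $1$, the same expansion gives $\langle\sigma^i,\tau^j\rangle=-\frac12|t_i-t_j|^\alpha+O(\delta)$.

*Interpolation on $S_I$.* Let $(\sigma_k)$ be a $\langle\cdot,\cdot\rangle$-orthonormal basis of the neutral charges on $A$. Put
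$$e=\mathbf 1_{\{0\}}-\sum_k\langle\mathbf 1_{\{0\}},\sigma_k\rangle\sigma_k.$$
This charge has total mass $1$ and is orthogonal to every neutral charge on $A$. Every neutral charge on $S_I$ can be written uniquely as $\rho=\rho_0+\xi$, where
$$\rho_0=H\delta^{-\alpha}\sum_{i\in I}\nu^i,\qquad\xi=\sum_{i\in I}m_ie^i+\delta^{-\alpha/2}\sum_{i\in I}\sum_kw_{ik}\sigma_k^i,\qquad\sum_im_i=0.$$
Let $\Phi(\rho)=\rho(h)-\frac12\langle\rho,\rho\rangle$ be the objective in (2). Then
$$\Phi(\rho)=\Phi(\rho_0)+\big(\xi(h)-\langle\xi,\rho_0\rangle\big)-\tfrac12\langle\xi,\xi\rangle.$$
On $A_i$ we have $h=c_i+H\delta^{-\alpha}G\nu^i$. So for $i\in I$ and any charge $\tau$ on $A$,
$$\tau^i(h)-\langle\tau^i,\rho_0\rangle=c_i\,\tau(\mathbf 1)-H\delta^{-\alpha}\sum_{j\in I\setminus\{i\}}\langle\tau^i,\nu^j\rangle.$$
Put $\theta=\delta^{1-\alpha/2}$. Using (10), we estimate the three parts of $\Phi$.

- The constant part is $\Phi(\rho_0)=|I|E_0+O(\theta^4)$.
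- In the linear part, $m_i$ has coefficient $c_i+O(\theta^2)$, and $w_{ik}$ has coefficient $O(\theta^3)$.
- In the matrix of $\langle\xi,\xi\rangle$, the $(m_i,m_j)$ entry is $-\frac12|t_i-t_j|^\alpha+O(\delta+\delta^\alpha)$, including when $i=j$. The mixed entries are $O(\theta)$. The $w$ block is the identity plus $O(\theta^2)$.

Let $\zeta=\max(\theta,\delta^\alpha)$, and regard $m$ as a charge on the centers. Up to an error $O(\zeta)$ in each coefficient, $\Phi$ is the quadratic polynomial
$$|I|E_0+m(c)-\tfrac12\langle m,m\rangle-\tfrac12|w|^2.$$
By Lemma 1(a), this polynomial is strongly concave on $\sum_im_i=0$, with inverse-polynomial modulus. Its maximizer $(m^*,0)$ has polynomial norm. Hence, for sufficiently small inverse-polynomial $\delta$, the maximizer $\rho$ of $\Phi$ satisfies
$$(m,w)=(m^*,0)+O(\zeta),\qquad\Phi(\rho)=|I|E_0+Q_I(c)+O(\zeta).\tag{11}$$
We take $\delta$ small enough that the last error is at most $1/(20N)$.

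*Proof of (a).* For $i\in I$ and $a\in A\setminus\{0\}$,
$$\rho(t_i+\delta a)=H\delta^{-\alpha}\nu(a)+O(\delta^{-\alpha/2}),$$
which is negative for small inverse-polynomial $\delta$. So $\rho$ can be positive only at the centers $t_i$ with $i\in I$. If $B$ contains these centers, then every $y\le h$ with $y_B=h_B$ has $\rho(y)\ge\rho(h)$. By (2), $Q_S(y)\ge\Phi(\rho)$. Together with (11), this proves (a).

*Proof of (b).* By optimality of $\rho$, there is a constant $\gamma$ such that $y=G\rho+\gamma$ equals $h$ on $S_I$. As a vector on all of $S$, it has $Q_S(y)=\frac12\langle\rho,\rho\rangle=\Phi(\rho)$. It remains to check that $y\le h$ outside $S_I$.

Fix $i\in I$. Since $\langle e,\nu\rangle=0$, we have $e^i(h)=c_i$. By (10) and (11),
$$\gamma=c_i-\langle e^i,\rho\rangle=c_i-Gm^*(t_i)+O(\zeta).$$
For $s\in A_j$ with $j\notin I$, the same estimates give $G\rho(s)=Gm^*(t_j)+O(\zeta)$. At every center, $|Gm^*|\le\frac12\|m^*\|_1(2M_0)^\alpha$. Therefore
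$$y(s)\le R_0+O(\zeta)\le R_0+1\le h(s)$$
for small inverse-polynomial $\delta$. So $y$ is feasible and $E_h(S_I)\le\Phi(\rho)$. Together with (11), this proves (b). ∎
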